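# Many-to-Many Matching with Exact Budgets: An O(log log n)-Approximation for Sparsity Controlled Optimal Transport in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-to-many matching can be modeled as Optimal Transport (OT) with a budget on the number of non-zero entries in each row and column of the plan. Existing solvers for this non-convex problem come with no polynomial-time guarantee on the cost. This paper gives a deterministic polynomial-time $O(\log\log(m+n))$-approximation for $m$ sources and $n$ targets in an arbitrary metric space. Both marginals and all budgets are met exactly. The budgets, normalized by the masses of their points, need only exceed an absolute constant and be polynomially related. The problem is NP-hard in this regime, and its optimum can exceed the Wasserstein distance by a logarithmic factor, which is tight. For constant budgets, our ratio is therefore exponentially smaller than any ratio certified by the standard convex relaxation. The guarantee extends to deformed $q$-entropy regularization.

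## I. Introduction

In many matching tasks a point may have several partners, but only a limited number. Liu et al. [1] model such tasks by Sparsity Controlled Optimal Transport for Many-to-many matching (SCOTM), which minimizes a regularized transport cost under row and column budgets. They give a sufficient condition for feasibility and an asymptotic analysis of a penalty algorithm. This leaves a basic question open: can one efficiently find a plan that obeys every constraint and is provably close to the best such plan?

The natural approach is to sparsify an unconstrained optimal plan and compare the two costs. That comparison must lose a logarithmic factor, even when a point cloud is matched to itself with one point added. The new point needs a little mass from every other point, and the budgets force this mass through a tree of relays. The true optimum thus depends on where the space contains shallow trees of small degree, how they are shared, and which small imbalances can be made to cancel.

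We build a linear program that accounts for all three effects. Our contributions are the following.

1. We give an $O(\log\log(m+n))$-approximation with exact marginals and exact budgets. It needs no assumption on the dimension or on the spread of the distances (Theorem 2).
2. We determine the worst-case gap between the budgeted and unconstrained costs, and prove NP-hardness in the same regime (Theorem 1).
3. We extend the approximation to the regularized objective of [1] (Theorem 3).

Section II reviews the background. Section III states the results and presents the algorithm. All proofs are in the appendix. The paper is theoretical and reports no experiments.

## II. Preliminary and Related Work

### A. Notation

The $m$ sources and $n$ targets lie in a metric space with distance $d$. Different points may share a location, and $B(v,r)$ is the closed ball. The marginals $\mathbf a,\mathbf b$ are positive probability vectors, and $\Pi(\mathbf a,\mathbf b)$ is the set of their couplings. We write $w_v$ for the mass of a source or target $v$, and $u=\min_v w_v$. The cost of a plan is $\ell(\mathbf T)=\sum_{x,y}d(x,y)T_{xy}$, and $W$ is its minimum over $\Pi(\mathbf a,\mathbf b)$. Inputs are rational, constants in $O(\cdot)$ are absolute, and $\log\log$ is taken to be at least 1.

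A *flow* sends non-negative amounts along arcs between arbitrary points. Its *boundary* is outflow minus inflow, and its *cost* is the sum of amount times length. Its *degree* is the maximum degree of its support, after parallel and opposite arcs are combined. The *depth* of a rooted tree is the largest $d$-length of a path from the root.

### B. Many-to-many Matching

Each point $v$ has an integer budget $\rho_v$. A plan is *feasible* if it lies in $\Pi(\mathbf a,\mathbf b)$ and the row or column of each $v$ has at most $\rho_v$ non-zero entries. Budgets above $m+n$ are vacuous, and we assume they are bounded by a fixed polynomial in $m+n$. The main setting of [1] has one budget $\rho^{\rm s}$ for sources and one budget $\rho^{\rm t}$ for targets.

### C. Optimal Transport and Its Variants

**Regularized OT.** Quadratic [4] and deformed $q$-entropy [5] regularizers produce sparse plans but enforce no budget.

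**Sparsity-constrained OT.** Liu, Puigcerver and Blondel [2] constrain the columns and solve a convex dual relaxation. Manupriya et al. [3] obtain greedy guarantees for column or total sparsity when the marginals are only penalized. We know of no earlier multiplicative guarantee with two-sided budgets and exact marginals in general metrics.

**Low-rank OT.** Constant-factor approximations are known for some cost classes when the rank of the plan is bounded instead of its support [6].

### D. Further Related Work

**Shallow trees of bounded degree.** The closest algorithmic work is by Könemann, Levin and Sinha [7]. They approximate the minimum diameter of a spanning tree of degree $\rho$ in a metric within $O(\sqrt{\log_\rho n})$, using dense clusters as vertices of high degree. Related ideas appear in freeze-tag [8], and we use clusters in the same way. Those problems ask for one tree, whereas here many unknown trees compete for the same points. Demand-aware network design [9] also bounds degrees, but it fixes the communicating pairs and counts hops.

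**Borrowed tools.** Lemma 4 is a variant of degree reductions in [9]–[11]. Lemma 6 is the ball growing of Awerbuch and Peleg [12]. Appendix B adapts core peeling [14] and $r$-gather clustering [13]. The hardness reduction is similar to those for packing splittable items [15].

## III. Methodology

### A. Problem Formulation

Let $\mathrm{OPT}$ be the least cost $\ell(\mathbf T)$ of a feasible plan. Define the extreme *normalized budgets*
$$\sigma=\min_v\frac{\rho_vu}{w_v},\qquad \bar\sigma=\max_v\frac{\rho_vu}{w_v}.$$
The first theorem describes the price of sparsity.

**Theorem 1.**

1. *If $\sigma\ge50$, a feasible plan exists and $\mathrm{OPT}\le O(1+\log_\sigma(m+n))\,W$.*
2. *For every common budget $\rho\ge2$ and every $m\ge4$, some instance with uniform marginals and $n=m+1$ has $W>0$ and $\mathrm{OPT}\ge\frac12\log_\rho(m/4)\,W$.*
3. *For every fixed common budget $\rho\ge100$, deciding whether $\mathrm{OPT}=W$ is NP-hard, even if all masses are within a factor of two.*

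The convex hull of the sparse vectors in a simplex is the whole simplex. Convexifying the row and column constraints separately therefore gives only the bound $W$. Our main result overcomes the gap in part 2.

**Theorem 2.** *If $\sigma\ge50$, a deterministic polynomial-time algorithm returns a feasible plan with*
$$\ell(\mathbf T)\le O\!\left(\frac{\log\bar\sigma}{\log\sigma}\,\log\log(m+n)\right)\mathrm{OPT}.$$
*In particular, the ratio is $O(\log\log(m+n))$ whenever $\bar\sigma\le\sigma^{O(1)}$.*

**Example.** For uniform marginals with $m\le n$, the normalized budgets are $\rho^{\rm s}m/n$ and $\rho^{\rm t}$. Feasibility forces both to be at least 1, so the condition $\sigma\ge50$ is within a constant factor of necessary. For smaller feasible budgets, Theorem 2 applies after multiplying them by 50.

**Deformed $q$-entropy regularization.** Fix $q\in[0,1)$, and let $\Phi(\mathbf T)=\sum T_{xy}^{2-q}$. On $\Pi(\mathbf a,\mathbf b)$, the objective $\ell-\gamma H_q$ of [1] equals $G_0-\gamma/(1-q)$, where
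$$G_0(\mathbf T)=\ell(\mathbf T)+\frac{\gamma}{(1-q)(2-q)}\Phi(\mathbf T)\ge0 .$$
Let $\kappa=\min\{\|\mathbf a\|_\infty,\|\mathbf b\|_\infty\}/u$, which equals 1 for uniform marginals.

**Theorem 3.** *If $\sigma\ge50$ and $\gamma\ge0$, one can compute in polynomial time a feasible plan that minimizes $G_0$ over feasible plans within the factor*
$$O\!\left(\frac{\log\bar\sigma}{\log\sigma}\,\log\log(m+n)+\Big(\frac{\kappa\bar\sigma}{\sigma}\Big)^{1-q}\right).$$

### B. Optimization

Assume $\sigma\ge50$. We first compute a flow of small degree and then turn it into a plan.

**Copies and parameters.** Replace each point $v$ by $n_v=\lfloor w_v/u\rfloor$ copies at the same location, each of mass $w_v/n_v$. Let $V$ be the set of copies and $N=|V|$. Then $m+n\le N\le\sum_v\rho_v$. Let $\mu$ be the signed mass on $V$, positive on sources and negative on targets. Let $\pi$ be an unconstrained optimal plan on $V$ whose support is a forest. Its cost is $W$.

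For a sufficiently large absolute constant $C_0$, set
$$\Lambda=C_0\lceil\log_2N\rceil,\quad \Gamma=\log\log N,\quad \delta=\lceil2\bar\sigma\rceil+10,\quad s_j=\delta^{4^j}.$$
Let $t_0\ge0$ be least with $s_{t_0}\ge\Lambda$, and put $\Delta=s_{t_0}$ and $\eta=\Delta^{-10}$. Note that $\log_\delta\Delta=O(\Gamma)$.

**Reducing degrees.** A *label* of an edge is zero or a power of two, and is at least the length of the edge.

**Lemma 4.** *Suppose the edges of a flow are labeled, and each point meets at most $D$ edges with any one label. For every integer $k\ge2$, one can compute a flow with the same boundary and degree at most $k+3$. Its cost is $O(1+\log_kD)$ times the sum of amount times label over the original edges.*

*In particular, a flow of degree $D$ can be reduced to degree $k+3$ at a cost factor $O(1+\log_kD)$. Also, some graph $J$ on $V$ of maximum degree at most 5 joins the ends of every edge $e$ of $\pi$ by a path of length at most $\Lambda d(e)$.*

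**Building hubs.** Hubs stand in for the relay trees of the unknown optimum. They are computed without reference to the transport problem.

**Proposition 5.** *For every power of two $R$ and every $M\in\{1,\Delta,\Delta^2,\dots\}$, one can compute in polynomial time a family $\mathcal H(R,M)$ of subsets of $V$, called hubs, with these properties.*

1. *Each hub has at least $M/\Delta^3$ points, and each point lies in at most $\Delta$ hubs of the family.*
2. *Take any vertex-disjoint rooted trees in $V$, each with maximum degree at most $\delta$, depth at most $R$ and at least $M$ nodes. They can be assigned fractionally to hubs, with total load at most $\Delta$ per hub, so that every hub used by a tree lies within distance $420R$ of its root.*
3. *Take any list of shipments, where shipment $i$ sends an amount $h_i$ between two points of one hub of $\mathcal H(R_i,M_i)$. One can compute a flow with the same total boundary, degree $O(\delta)$ and cost $O(\Gamma)\sum_ih_iR_i$.*

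**Clusters and capacities.** For a power of two $R$ and an edge $e$ of $\pi$, let $d_R(e)=\min\{d(e),R\}$ if $d(e)\ge R/(N\Lambda^4)$, and let $d_R(e)=0$ otherwise. Put
$$W_R=\sum_e\pi_ed_R(e),\qquad c_R(v)=\frac{W_R}{N}+\sum_{e\ni v}\pi_ed_R(e).$$
Since $\sum_Rd_R(e)\le(3+\log_2(N\Lambda^4))\,d(e)$, we have
$$\textstyle\sum_RW_R\le\Lambda W.\tag{1}$$
Call $R$ a *scale* if $W_R>0$ and $R$ lies between the least positive distance and $2N\Lambda\operatorname{diam}V$. There are polynomially many scales.

**Lemma 6.** *For each scale $R$, one can partition $V$ into clusters $S$ of diameter at most $R/\Lambda$ such that $\sum_Sc_R(S^+)\le6W_R$, where $S^+=\bigcup_{v\in S}B(v,R/\Lambda^2)$.*

Choose a *center* in each cluster. Its *capacity* $\omega(S)$ is $\Lambda^4c_R(S^+)/R$, rounded up to an integer power of $\Delta$. At most $\Lambda$ capacities occur at one scale, and
$$\textstyle\sum_S\omega(S)\le\Delta^6W_R/R.\tag{2}$$
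An *$A$-cluster* is a cluster of capacity $A$.

**The linear program.** A *channel* $(R,A,A')$ consists of a scale and two capacities at that scale. Its hubs are those of $\mathcal H(4R,M)$, where $M=\max\{1,\eta A/A',\eta A'/A\}$. The program has two kinds of non-negative variables.

- A *direct* shipment from $v$ to $z$ has unit price $\Lambda d(v,z)$.
- A shipment from $v$ to $z$ through a hub of channel $(R,A,A')$ has unit price $R$. It is allowed if $v$ lies in an $A$-cluster, $z$ lies in an $A'$-cluster, and the whole hub is within $2000R$ of both points.

The total boundary must equal $\mu$. Within each channel, an $A$-cluster sends at most $A$, an $A'$-cluster receives at most $A'$, and a hub carries at most $\Delta^2\max\{A,A'\}$. Let $Z$ be the minimum total price.

An optimal feasible plan need not respect these capacities. The main step in the next proof reorganizes it so that it does.

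**Proposition 7.** $Z\le13\,\mathrm{OPT}$.

**Rounding.** Two more steps produce a feasible plan.

**Proposition 8.** *One can compute a flow with boundary $\mu$, degree $O(\delta)$ and cost $O(\Gamma)(Z+W)$.*

**Proposition 9.** *Given $\mathbf P\in\Pi(\mathbf a,\mathbf b)$ and a flow $f$ on $V$ with boundary $\mu$ and degree $D$, one can compute a feasible plan $\mathbf T$ with*
$$\ell(\mathbf T)\le O(1+\log_\sigma D)\big(\operatorname{cost}(f)+\ell(\mathbf P)\big),\qquad \Phi(\mathbf T)\le O\big(\Phi(\mathbf P)+(\kappa u/\sigma)^{1-q}\big).$$

**Algorithm 1.**

1. Form the copies and compute $\pi$.
2. Compute the clusters, capacities and hubs of every channel.
3. Solve the linear program and round it by Proposition 8.
4. Apply Proposition 9, with $\mathbf P$ an unconstrained optimal plan.

**Remark.** The proofs use the triangle inequality throughout. They cover costs $d^p$ with $0<p\le1$, but not the squared Euclidean cost. We have not optimized the constants.

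## Conclusion

Row and column budgets can raise a metric transport cost by a logarithmic factor. Even so, the budgeted optimum can be approximated within a doubly logarithmic factor without violating any constraint. It remains open whether a constant ratio is possible, and whether a similar result holds for squared distances in high dimension.

## Appendix

### A. Proofs of Lemmas 4 and 6

**Proof of Lemma 4.** While the support has an undirected cycle, push flow around it until an edge vanishes, in a direction that does not increase the labeled cost. Root the resulting forest.

For each point $v$ and label $R$, arrange the children joined to $v$ with label $R$ in a $k$-ary tree of height at most $\lceil\log_kD\rceil$. Join $v$ and the roots of these trees by a path, in increasing order of label. Every edge inside or leading into the tree of label $R$ has length at most $2R$. Thus $v$ reaches each child of label $R$ within length $4R+2R\lceil\log_kD\rceil$.

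A point receives at most $k+2$ edges as a child and one as a parent. Rerouting along these paths proves the first claim. For the other claims, round each positive length up to a power of two. The graph $J$ is the construction applied to the forest $\pi$ with $k=2$ and $D=N$. ∎

**Proof of Lemma 6.** All balls here have radius $R/\Lambda^2$. Start with a kernel $K$ equal to the ball of an unclustered point. Let $S$ be the set of unclustered points whose balls meet $K$. If $c_R(S^+)>2c_R(K)$, replace $K$ by $S^+$ and repeat. Otherwise output $S$ and start a new cluster.

The total weight is $3W_R$, and each point weighs at least $W_R/N$. So a kernel grows at most $\log_2(3N)$ times, and
$$\operatorname{diam}S\le4(1+\log_2(3N))R/\Lambda^2\le R/\Lambda.$$
The balls of the remaining points miss the final kernel, so the final kernels are disjoint. Hence $\sum_Sc_R(S^+)\le6W_R$. ∎

### B. Proof of Proposition 5

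For $\lambda>0$ and $t\ge t_0$, define the *core* $X(\lambda,t)$ as the largest $X\subseteq V$ such that
$$|B(v,\lambda4^j)\cap X|\ge s_j\qquad\text{for all }v\in X\text{ and }0\le j\le t.\tag{3}$$
Property (3) is closed under unions. The core is found by repeatedly deleting points that violate it.

**Lemma 10.** *The core can be partitioned in polynomial time into groups. Each group has between $s_t$ and $3s_t$ points, has diameter at most $16\lambda4^t$, and is spanned by a rooted tree with at most $3\delta$ children per node.*

*This tree is partitioned into subtrees called cells. A cell has between $\Delta$ and $3\Delta$ points, metric diameter at most $16\lambda4^{t_0}$, and depth at most its delay $\tau=48(t_0+1)\lambda4^{t_0}$.*

*Charge a path the delay of every cell it visits, plus the lengths of its edges between cells. Then every path from the root has charge at most $48(t+1)\lambda4^t$.*

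**Proof.** Start from singletons. For $j=0,\dots,t$, we form level-$j$ groups with between $s_j$ and $3s_j$ points, each within $8\lambda4^j$ of a reference point in the core.

Choose a maximal subset of the core with pairwise distances greater than $6\lambda4^j$. Assign each old group to the chosen point nearest to its reference point. Old groups have radius at most $2\lambda4^j$. So the groups assigned to $z$ lie in $B(z,8\lambda4^j)$, and they include every group meeting $B(z,\lambda4^j)$. By (3) they contain at least $s_j$ points.

Each old group has at most $s_j$ points. Merge the groups assigned to $z$ greedily, closing a new group when it reaches $s_j$ points and adding any remainder to the last one. The new groups have the required sizes, with reference point $z$.

Span each level-0 group by a star. For $j\ge1$, a group consists of at most $3s_{j-1}^3$ old groups, and the tree of each old group has room for at least $2s_{j-1}$ more children. The old trees can therefore be attached to one another, by their roots, in four layers. The depths satisfy $D_0\le16\lambda$ and
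$$D_j\le4D_{j-1}+48\lambda4^j,$$
so $D_j\le48(j+1)\lambda4^j$. The cells are the level-$t_0$ groups. Charges obey the same recursion, starting from $\tau$ at level $t_0$. ∎

We use the following *splitting fact*. A tree of maximum degree at most $\delta$ with at least $K$ nodes can be partitioned into subtrees with between $K$ and $\delta K$ nodes. Indeed, if it has more than $\delta K$ nodes, the largest branch at a centroid and its complement both have at least $K$ nodes, and we recurse.

The next lemma shows that every shallow tree contains many core points. Let $M=\delta^H$ with $H\ge4^{t_0+1}$. Put $p=\lfloor\log_4H\rfloor$ and $g_t=4^t$, and call the indices $t_0\le t<p$ *phases*.

**Lemma 11.** *Consider a rooted tree with maximum degree at most $\delta$, depth at most $R$ and at least $M$ nodes. There are positive integers $i_t$ with $\sum_ti_t\le13p$ such that, in every phase, the tree has at least $\delta^{H-2g_t}/4$ points in $X(\lambda_t,t)$, where $\lambda_t=i_tR/(pg_t)$.*

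**Proof.** Apply the splitting fact repeatedly to get successively finer partitions $\mathcal Q_H,\dots,\mathcal Q_1$. The pieces of $\mathcal Q_h$ are subtrees with between $\delta^h$ and $\delta^{h+1}$ nodes. Let $r_h(v)$ be the tree distance from $v$ to the top node of its $\mathcal Q_h$-piece. It is non-decreasing in $h$ and at most $R$.

Let $e_t$ be the average of $r_{4g_t}-r_{g_t}$ over all nodes. Then $\sum_te_t\le R$. Set $i_t=\lfloor12pe_t/R\rfloor+1$, so that $\sum_ti_t\le13p$ and $\lambda_tg_t>12e_t$.

Fix $t$. Call an integer $h\in[g_t,2g_t)$ *bad* for $v$ if, for some $g\in\{1,4,\dots,g_t\}$,
$$r_{h+2g+1}(v)-r_h(v)>\lambda_tg/2 .$$
The right side is at least $\lambda_t(2g+1)/6$. Cover the bad integers from left to right by disjoint witnessing intervals $[h,h+2g+1)$, all of which end by $4g_t$. This shows that at most $6(r_{4g_t}(v)-r_{g_t}(v))/\lambda_t$ integers are bad for $v$. The average of this bound is less than $g_t/2$. So some $h$ is bad for at most half of the nodes. Fix this $h$.

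Whether $h$ is bad for $v$ depends only on the $\mathcal Q_h$-piece of $v$. Keep the pieces for which it is not bad. Whenever, for some $g$, a piece of $\mathcal Q_{h+2g+1}$ contains at least one but fewer than $\delta^g$ kept pieces, discard those pieces.

Such a step removes fewer than $\delta^{g+h+1}$ nodes, which is at most a $\delta^{-g}$ fraction of the larger piece. It happens at most once for each $g$ and each larger piece. Since $\sum_g\delta^{-g}\le1/4$, at least a quarter of all nodes survive. They occupy at least $M/(4\delta^{h+1})\ge\delta^{H-2g_t}/4$ pieces.

The tops of two surviving pieces in the same $\mathcal Q_{h+2g+1}$-piece are within distance $\lambda_tg$. Hence the set of surviving tops satisfies (3) and lies in the core. ∎

**Construction.** If $M\le\Delta^3$, let the hubs be all singletons and assign each tree to its root. Otherwise, if $M>N$, take no hubs. In the remaining case $M=\delta^H$ with $H\ge4^{t_0+1}$, and $p=O(\Gamma)$.

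For every phase $t$ and every $1\le i\le13p$, let $\mathcal G_{t,i}$ be the partition of $X(iR/(pg_t),t)$ given by Lemma 10. Put $k_t=\delta^{H-3g_t-1}$. A *reservation* consists of

- a point $z$ and positive integers $i_t$ with $\sum_ti_t\le13p$, and
- for each phase, $2k_t$ groups of $\mathcal G_{t,i_t}$ that meet $B(z,R)$.

Make reservations greedily until none is possible, never reserving a member of a partition $\mathcal G_{t,i}$ twice. To test a point $z$, take the least workable $i_t$ in each phase. Groups have diameter at most $208R$, so all groups of a reservation lie in $B(z,209R)$.

Each reservation yields one hub. Process the phases in decreasing order. In phase $t$, select $k_t$ reserved groups that avoid all points selected earlier. This is possible because the earlier points number at most
$$\sum_{t'>t}3k_{t'}s_{t'}\le6\delta^{H-8g_t-1}\le k_t.$$

Join the selected trees in layers, allowing $3\delta$ children per node. Each group has room for $s_t$ more children, so each layer can be $s_t$ times larger than the one before. In the first phase $H<16g_t$, so $k_t\le s_t^{13}$ and 14 layers suffice. In a later phase, the preceding phase provides at least $k_{t+1}s_{t+1}=k_t/s_t^5$ free places, so six layers suffice.

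The hub is the node set of this tree. Since $\sum_t\lambda_tg_t\le13R$, every path from the root has charge at most
$$\textstyle\sum_t14\big(48(t+1)\lambda_tg_t+418R\big)=O(pR).\tag{4}$$

**Property 1.** A hub has at least $k_{t_0}\Delta\ge M/\Delta^3$ points. A point lies in at most one group of each partition, and hence in at most $13p^2\le\Delta$ hubs.

**Property 2.** Take one of the trees, with its integers $i_t$ from Lemma 11. No further reservation is possible at its root. So for some $t$, it meets fewer than $2k_t$ unreserved groups of $\mathcal G_{t,i_t}$. These contain fewer than $6k_ts_t$ points.

The tree has at least $\delta k_ts_t/4\ge12k_ts_t$ points in this core. Choose $6k_ts_t$ of them that lie in reserved groups. For each, assign a fraction $1/(6k_ts_t)$ of the tree to the hub that reserved its group. That hub lies within $R+2\cdot209R$ of the root.

A reservation contains at most $6k_ts_t$ points in phase $t$, and the trees are disjoint. So a hub receives load at most 1 per phase, and at most $p\le\Delta$ in total.

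**Property 3.** Shipments in singleton hubs need no flow. Scan the cells of all other hubs used, in increasing order of delay. Keep a cell if it is disjoint from those already kept. Every cell $C$ then meets a kept cell $C^*$ with no larger delay, and therefore no larger $\lambda$. On distinct kept cells, define the metric
$$d'(C,C')=d(\operatorname{root}C,\operatorname{root}C')+\tau(C)+\tau(C').$$

For each shipment, follow its path in the hub tree and replace each cell $C$ by $C^*$, dropping loops. An edge $e$ between cells $C$ and $C'$ becomes an edge of $d'$-length at most $d(e)+4\tau(C)+4\tau(C')$. Label it by this quantity rounded up to a power of two. By (4), the labeled cost is $O(\Gamma)\sum_ih_iR_i$.

Labels arising from parameter $R$ lie between $R/\Lambda^2$ and $O(\Gamma R)$, so each label arises from $O(\log\Lambda)$ values of $R$. For one $R$ there are at most $\Lambda$ relevant values of $M$, so a point lies in at most $\Delta^2$ cells. A cell has at most $3\Delta$ points and $3\Delta(3\delta+1)$ incident edges. Each kept cell therefore meets $\Delta^{O(1)}$ edges with any one label. Here and below, an edge that receives several labels keeps the smallest.

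Apply Lemma 4 in the metric $d'$ with $k=\Delta$. At a constant cost factor, each kept cell now meets at most $\Delta+3$ edges. Attach these edges to its points, at most two per point, and route from its root along its tree. This at most doubles each $d'$-length. Kept cells are disjoint, so the resulting flow on $V$ has degree $O(\delta)$.

Finally, connect each endpoint of a shipment, lying in a cell $C$, to the root of $C^*$. This edge has length at most $32\lambda4^{t_0}\le416R$, so label it $512R$. Again each point meets $\Delta^{O(1)}$ edges per label. Lemma 4 with $k=\delta$ gives degree $\delta+3$ at a cost factor $O(\log_\delta\Delta)=O(\Gamma)$. The sum of the two flows proves Property 3. ∎

### C. Proof of Proposition 7

Let $\mathbf T^*$ be an optimal feasible plan. Lift it to $V$ by dividing each entry equally among the pairs of copies. Form a graph $F$ on $V$ by joining the copies of each point in a path of length zero, and adding one edge for each non-zero entry of the original plan. Spread these edges evenly over the copies. Since $n_v\ge w_v/(2u)$, the graph $F$ has degree at most $\lceil2\bar\sigma\rceil+2$. It preserves the distance of every pair in the support of the lifted plan.

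**Step 1: cutting cycles into paths.** Direct the lifted plan *forward*, from sources to targets, and direct $\pi$ *backward*. Together they form a circulation. Decompose it into weighted simple directed cycles, each of which alternates between forward and backward arcs.

On one cycle, declare a proper subset of the backward arcs *bridged* and delete the other backward arcs. This leaves a set of paths. For such a path $P$, let $x(P)$ be the length of its forward arcs plus $\Lambda$ times the length of its bridged arcs. The ends of $P$ are within distance $x(P)$ in $F\cup J$, and hence also in $d$.

Let $L=\max\{2,\lceil\log_2N\rceil\}$ and $\varphi(x)=x^{1-1/L}$. Choose the bridged set to minimize $\sum_P\varphi(x(P))$. Let $x_0$ be the forward length of the cycle. Comparison with the empty bridged set, together with concavity, gives
$$\varphi\Big(\sum_Px(P)\Big)\le\sum_P\varphi(x(P))\le N^{1/L}\varphi(x_0)\le2\varphi(x_0).$$
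Hence $\sum_Px(P)\le4x_0$. Do this on every cycle, and give each path the weight $h(P)$ of its cycle. Then
$$\textstyle\sum_Ph(P)x(P)\le4\,\mathrm{OPT}.\tag{5}$$

Minimality also has a local consequence. Let $P_1,\dots,P_k$ be distinct consecutive paths on a cycle, and let $D$ be the total length of the $k-1$ deleted arcs between them. Put $y_1=x(P_1)$, $y_2=\sum_{i\ge2}x(P_i)$ and $y=\min\{y_1,y_2\}$, and suppose $y>0$. Bridging these arcs cannot lower the objective. By concavity,
$$\Lambda D\,\frac{\varphi(y)}y\ \ge\ \varphi(y_1+y_2+\Lambda D)-\varphi(y_1+y_2)\ \ge\ \varphi(y_1)+\varphi(y_2)-\varphi(y_1+y_2).$$
The last expression increases in both variables, so it is at least $2\varphi(y)-\varphi(2y)\ge\varphi(y)/L$. Therefore
$$D\ge y/(\Lambda L).\tag{6}$$

**Step 2: the capacities hold.** Say that $P$ has *size* $R$ if $R$ is the power of two with $R/2<x(P)\le R$. Call it *long* if its ends are more than $R/\Lambda$ apart. We claim that the long paths of size $R$ ending in a cluster $S$ have total weight at most $\omega(S)$. The claim for paths starting in $S$ is symmetric.

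From a long path $P_1$ of size $R$, follow its cycle through deleted arcs and paths $e_1,P_2,e_2,\dots$. Stop at the first $k$ with
$$\sum_{i<k}d(e_i)+\sum_{i=2}^kx(P_i)>R/\Lambda^2 .$$
This happens at the latest on returning to $P_1$. Let $D=\sum_{i<k}d(e_i)$.

We show that $D\ge2R/\Lambda^4$. This is clear if $D\ge R/(2\Lambda^2)$. Otherwise $P_k\ne P_1$, since equality would put the ends of $P_1$ within $2R/\Lambda^2$ of each other. Then (6) applies with $y\ge R/(2\Lambda^2)$, and the bound follows from $\Lambda\ge4L$.

There are fewer than $N$ arcs $e_i$, so those with $d_R(e_i)=0$ have total length below $R/\Lambda^4$. Hence
$$\textstyle\sum_{i<k}d_R(e_i)\ge R/\Lambda^4.$$
In particular, $R$ is a scale. Each of these arcs starts within $R/\Lambda^2$ of the end of $P_1$, and so starts in $S^+$.

The paths $P_2,\dots,P_{k-1}$ are too short to have size $R$. Thus different long paths of size $R$ on one cycle use disjoint sets of arcs. The cycles through a backward arc $e$ have total weight $\pi_e$. Summing over cycles bounds the weight in the claim by $\Lambda^4c_R(S^+)/R\le\omega(S)$.

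**Step 3: the shipments.** For each path $P$, ship $h(P)$ from its start to its end, and ship $h(P)$ against each of its bridged arcs. These shipments have total boundary $\mu$.

Make the shipments on bridged arcs direct. By (5) their price is at most $4\,\mathrm{OPT}$. Also make the shipment of $P$ direct if $P$ is not long, which includes the case $x(P)=0$. Its unit price is at most $2x(P)$.

Each long path belongs to the channel $(R,A,A')$ given by its size and its two end clusters. Fix a channel, and assume by symmetry that $A\ge A'$. Add to $F\cup J$ a balanced binary tree on each cluster of scale $R$, rooted at its center. These trees have depth at most $R$, and the resulting graph has degree at most $\delta$.

In this graph, the center of the final cluster of each path is within $3R$ of the center of an $A$-cluster. Take a shortest-path forest rooted at the centers of the $A$-clusters and spanning all points within distance $3R$ of them. Associate each path with the center of its final cluster.

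Trees with fewer than $M$ nodes exist only if $M=\eta A/A'$. Each is associated with weight at most $MA'=\eta A$, so together they account for at most $\eta\sum_S\omega(S)$. Ship this weight directly, at unit price at most $\Lambda R$. There are at most $\Delta^2$ channels per scale. By (1) and (2), the total price is at most
$$\textstyle\sum_R\Delta^2\Lambda\eta\Delta^6W_R\le W.$$

Split the other trees into pieces with between $M$ and $\delta M$ nodes. A piece has depth at most $3R$ and is associated with weight at most $\delta MA'\le\Delta A$. Assign the pieces to $\mathcal H(4R,M)$ by Property 2, and divide the shipments accordingly.

Each hub then carries at most $\Delta^2A$. It lies within $1680R+5R$ of both ends of each of its shipments. The cluster constraints hold by Step 2, and the unit price is $R\le2x(P)$.

By (5), the total price is at most $4\,\mathrm{OPT}+8\,\mathrm{OPT}+W\le13\,\mathrm{OPT}$. ∎

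### D. Proof of Proposition 8

Take an optimal solution of the linear program. Move the ends of every channel shipment to the centers of their clusters, and compensate by direct shipments. These have cost at most $2Z/\Lambda$, measured in $d$.

Fix a channel, again with $A\ge A'$. Perform three operations.

1. Make direct all shipments of every $A$-cluster that sends less than $\eta A$.
2. Assign each remaining $A$-cluster to one hub that it uses, with at most $\Delta^{12}$ clusters per hub. The proportions sent through the hubs form a fractional assignment of load at most $\Delta^2A/(\eta A)=\Delta^{12}$. So an integral assignment exists, by integrality of bipartite flows.
3. View the remaining shipments as a bipartite graph between sending and receiving clusters. Cancel cycles, preserving the total at each cluster, until it is a forest. Then make direct every edge that carries less than $\eta A'$.

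A forest has fewer edges than vertices. So operations 1 and 3 make a total amount of at most $3\eta\sum_S\omega(S)$ direct, over distances $O(R)$. By (1) and (2), its cost in $d$ over all channels is $O(\Delta^{-2}\sum_RW_R)=O(W/\Lambda)$.

All direct shipments together now cost $O((Z+W)/\Lambda)$ in $d$. Lemma 4, with $D=N$ and $k=2$, replaces them by a flow of degree at most 5 and cost $O(Z+W)$.

Consider the surviving forest edges of a channel. An $A'$-cluster meets at most $\Delta^{10}$ of them, and an $A$-cluster meets at most $A/(\eta A')\le\Delta^{20}M$. So the clusters assigned to one hub have at most $\Delta^{32}M$ edges. By Property 1, these edges can be allotted to the points of the hub, at most $\Delta^{35}$ to each.

Route each edge in three legs: from the sending center to a fixed point of its hub, then to the allotted point, and then to the receiving center. By Property 3, the middle legs of all channels are realized with degree $O(\delta)$ and cost $O(\Gamma)Z$.

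The first and last legs have length at most $2^{13}R$, which we use as their label. There are at most $\Delta^2$ channels per scale, and a point lies in at most $\Delta$ hubs per channel. So each point meets $\Delta^{O(1)}$ such edges per label. Lemma 4 with $k=\delta$ realizes them with degree $\delta+3$ and cost $O(\Gamma)Z$.

The sum of the three flows has boundary $\mu$ and the stated degree and cost. ∎

### E. Proof of Proposition 9

Let $k=\lfloor(\sigma-2)/9\rfloor\ge5$, $K=3k$ and $\theta=u/K$.

**Tokens.** By integrality of minimum-cost flows, we can round every entry, row sum and column sum of $\mathbf P$ up or down to a multiple of $\theta$, without increasing the cost. Regard the resulting matrix $\mathbf Q$ as a collection of *tokens* of mass $\theta$, each joining a source to a target. A point $v$ meets between $Kn_v$ and $Kw_v/u+1$ tokens.

**Small correcting arcs.** Spread the tokens evenly over the copies. The flow $f-\mathbf Q$ then has degree $D+O(K)$. Lemma 4 reduces its degree to $k$, at cost $O(1+\log_\sigma D)(\operatorname{cost}(f)+\ell(\mathbf P))$. Now identify the copies of each point and drop loops. At most $kn_v$ arcs meet $v$, and the boundary at $v$ has absolute value less than $\theta$.

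Split the amount on each arc into a multiple of $\theta/k$ and a remainder below $\theta/k$. The multiples form a flow whose boundary at $v$ has absolute value at most $\theta+n_v\theta\le2n_v\theta$. Decompose this flow into paths of amount $\theta/k$ from surplus points to deficit points, and discard cycles. Replace each path by a single arc, which does not increase the cost.

Together with the remainders, at most $3kn_v=Kn_v$ arcs now meet $v$, and each carries at most $\theta/k$. Give every arc end at $v$ its own token at $v$.

**The plan.** Start from $\mathbf Q$ and process each arc $v\to z$, of amount $h$, as follows.

- If $v$ is a source, let $x=v$. Otherwise let $x$ be the source of the token given to this end, and reduce that token by $h$.
- If $z$ is a target, let $y=z$. Otherwise let $y$ be the target of the token given to this end, and reduce that token by $h$.
- Add $h$ to the entry $(x,y)$.

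This changes the boundary exactly as the arc $v\to z$ does. The cost rises by
$$h\big(d(x,y)-d(x,v)-d(z,y)\big)\le h\,d(v,z).$$
A token loses at most $2\theta/k<\theta$. So the final matrix $\mathbf T$ lies in $\Pi(\mathbf a,\mathbf b)$ and has the stated cost.

A non-zero entry at $v$ comes from a token at $v$, an arc at $v$, or the use of a token at $v$ from its other end. The number of such entries is at most
$$2(Kw_v/u+1)+Kn_v\le(9k+2)\,w_v/u\le\rho_v .$$
Hence $\mathbf T$ is feasible.

**The regularizer.** Let $\mathbf E$ be the matrix of added amounts. Then $\mathbf E\le\mathbf T\le\mathbf Q+\mathbf E$, so $\Phi(\mathbf T)\le2\Phi(\mathbf Q)+2\Phi(\mathbf E)$.

Since $\sum_vn_v\le2/u$, the total mass of $\mathbf E$ is at most $1/k$. Its entries are at most $\kappa u$. Thus $\Phi(\mathbf E)\le(\kappa u)^{1-q}/k\le(\kappa u/k)^{1-q}$.

Each entry of $\mathbf Q$ is at most $\theta$ or at most twice the entry of $\mathbf P$, and $\mathbf Q$ has total mass at most 2. Thus $\Phi(\mathbf Q)\le2\theta^{1-q}+4\Phi(\mathbf P)$. The claim follows because $k=\Theta(\sigma)$. ∎

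### F. Proofs of the Theorems

**Proof of Theorem 1.** For part 1, apply Proposition 9 with $f=\pi$, $D\le N$ and $\mathbf P$ optimal.

For part 2, take sites $0,1,\dots,m$ at mutual distance 1. Put a target at every site and a source at every site except 0. Then $W=1/(m+1)$.

Given a feasible plan, draw an arc $i\to i'$ for each non-zero entry with $i\ne i'$. In-degrees are at most $\rho$. Let $j=\lfloor\log_\rho(m/4)\rfloor$, and let $h(i)$ be the least number of arcs from $i$ to 0, capped at $j+1$. At most $2\rho^j\le m/2$ sites have $h(i)\le j$. Every non-zero entry satisfies $h(i)-h(i')\le d(i,i')$, so
$$\ell(\mathbf T)\ge\sum_{i=1}^m\Big(\frac1m-\frac1{m+1}\Big)h(i)\ge\frac{j+1}2\,W.$$

For part 3, let $r=\rho-1$. Given $rk$ positive integers $c_j\le C$ with sum $kC$, it is NP-hard to decide whether they split into $k$ sets of size $r$ and sum $C$. For $r=3$ this is 3-Partition [16]. For larger $r$, add $(r-3)k$ equal items, each larger than the original total, and raise $C$ accordingly.

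Take $k+rk$ sites at mutual distance 1, each with a source and a target of mass $C$. Add $C$ to the source at each of the first $k$ sites. Add $c_j$ to the target at the $j$-th remaining site, and then normalize. All masses are within a factor of two.

A plan has cost $W$ exactly when every site keeps its common mass in place. In that case each of the $k$ surplus sources has $r$ entries left, and $rk$ targets have a deficit. So each deficit must be served by a single source, and each surplus source must serve exactly $r$ deficits. Such a plan exists exactly when the partition does. ∎

**Proof of Theorem 2.** Propositions 7 and 8, with $W\le\mathrm{OPT}$, give a flow of degree $O(\bar\sigma)$ and cost $O(\Gamma)\,\mathrm{OPT}$. Proposition 9 turns it into a feasible plan at a further factor $O(\log\bar\sigma/\log\sigma)$. Also $\Gamma=O(\log\log(m+n))$. There are polynomially many copies, channels and hubs, and every step of Algorithm 1 is deterministic and runs in polynomial time. ∎

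**Proof of Theorem 3.** The case $\gamma=0$ is Theorem 2. For $\gamma>0$, the function $G_0$ is convex and at least $\gamma/(2mn)$ on $\Pi(\mathbf a,\mathbf b)$. So the ellipsoid method finds, in polynomial time, a plan $\mathbf P\in\Pi(\mathbf a,\mathbf b)$ within a factor two of its minimum there. Use this $\mathbf P$ in the last step of Algorithm 1.

Let $\mathbf T^*$ minimize $G_0$ over feasible plans. Then $G_0(\mathbf P)\le2G_0(\mathbf T^*)$ and $\mathrm{OPT}\le G_0(\mathbf T^*)$. Convexity on each row gives
$$\Phi(\mathbf T^*)\ge\sum_xa_x(a_x/\rho_x)^{1-q}\ge(u/\bar\sigma)^{1-q}.$$
Substituting these three inequalities into the two bounds of Proposition 9 proves the theorem. ∎
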